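# Minimax Sieves for Maximum Likelihood Estimation of Densities

Claude

*Autonomous unpublished manuscript*

## I. Introduction

This report asks how much accuracy is lost by insisting on maximum likelihood in nonparametric density estimation. Let $x_1,\dots,x_n$ be independent observations from a density $\alpha_0$ in a model $F$. Grenander's method of sieves [11] maximizes $\prod\alpha(x_i)$ over a subset of $F$ chosen in advance. Geman [9] and Geman and Hwang [10] showed that this restores consistency in many problems where unrestricted maximization fails. Can the subset be chosen so that the estimator is as accurate, up to a constant, as the best of *all* estimators? I will show that it can for every convex model whose minimax risk decreases at a polynomial rate. Nothing else is assumed: the densities may vanish, be unbounded, or have different supports.

The obstacle is the difference between two measures of discrepancy,

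$$h^2(\alpha,\beta)=\int(\sqrt\alpha-\sqrt\beta)^2,\qquad K(\alpha,\beta)=\int\alpha\log\frac{\alpha}{\beta}.$$

Let $R_n=\inf_{\hat\alpha}\sup_{\alpha_0\in F}E\,h^2(\alpha_0,\hat\alpha)$ be the minimax risk with $n$ observations, and define $R_n^K$ in the same way from $K$. Let $H(\varepsilon)$ be the logarithm of the least number of $h$-balls of radius $\varepsilon$ that cover $F$. Using estimators built from robust tests, Le Cam [16] and Birgé [5], [6] showed that every model satisfies

$$R_n\le C\Big(\varepsilon^2+\frac{1+H(\varepsilon)}{n}\Big)\quad\text{for all }\varepsilon>0. \tag{I.1}$$

The likelihood, however, responds to $K$, which can be infinite between densities that are arbitrarily close in $h$. General bounds for sieve estimators therefore assume bracketing conditions, control of likelihood ratios, or approximation in $K$ (Barron and Cover [4], Birgé and Massart [7], Wong and Shen [19], Kaji [14]). Conditions of this kind also enter the general lower bounds that match (I.1) (Haussler and Opper [12], Yang and Barron [20]).

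The closest earlier results treat particular convex models. Shrotriya and Neykov [17] find the minimax rate for convex classes of uniformly bounded densities. Jia, Polyanskiy and Wu [13] show that $K$ and $h^2$ are comparable for Gaussian mixtures whose mixing distributions lie in a fixed compact set. Compton, Lugosi, Mourtada, Qian and Zhivotovskiy [8] obtain optimal bounds in $K$ for mixtures of finitely many arbitrary densities, in terms of the number of these densities.

Section II treats arbitrary convex models. It produces the minimax sieves, shows that estimation in $K$ is essentially no harder than estimation in $h^2$, and shows that polynomial entropy determines the minimax rate. No logarithmic factors are lost. Section III drops convexity: a variant of Geman's equal-weight mixture sieve makes maximum likelihood attain (I.1), up to one logarithm, in every model. Section IV shows that the sieves of section II cannot in general be convex.

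(These are existence results. I make no claim about computation.)

## II. Convex Models

Densities are taken with respect to a $\sigma$-finite measure whose $L_1$ space is separable. A *convex model* is a nonempty convex set of densities that is closed in $L_1$. Closing a set does not change $R_n$. The letters $C$ and $c$ denote positive absolute constants, whose values may change.

For a sieve $S$, let $A_N(S)$ be the set of maximizers in $S$ of the likelihood of $N$ observations. Observations at which every member of $S$ vanishes are left out of the product.

### A. Minimax Sieves

The results are expressed through

$$\tau_n=\frac1n+R_n+R_{2n}+R_{4n}+R_{8n}+\cdots. \tag{II.A.1}$$

**Theorem 1.** Let $F$ be a convex model with $\tau_n<\infty$. There is a finite sieve $S_n\subseteq F$ such that

(a) $\displaystyle\sup_{\alpha_0\in F}\min_{\beta\in S_n}K(\alpha_0,\beta)\le C\tau_n$ and $\log|S_n|\le C(\tau_1+\dots+\tau_n)$,

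(b) for every sample size $N\ge Cn$,

$$\sup_{\alpha_0\in F}E\sup_{\alpha\in A_N(S_n)}h^2(\alpha_0,\alpha)\le C\tau_n.$$

Furthermore,

(c) $R^K_{3n}\le C\tau_n$.

If $F$ has more than one point, the two-point lower bound shows that $R_n$ is at least of order $1/n$. So whenever $R_n\asymp n^{-a}(\log n)^b$ with $a>0$, we have $\tau_n\asymp R_n$. In that case the sieve estimator attains the minimax rate and, since $h^2\le K$, we also have $R_n^K\asymp R_n$. No entropy integral is required to converge.

The sum in (II.A.1) is needed in (c). For the model of all distributions on $d\ge2$ points, it is well known that $R_n\asymp\min(1,d/n)$ and $R_n^K\asymp\log(1+d/n)$. The latter is the order of $\tau_n$ for all $d$ and $n$. I do not know whether the sum is needed in (b).

### B. Entropy and Rates

Part (a) bounds entropy by risk, and so provides a converse to (I.1).

**Corollary 1.** Let $F$ be a convex model and $p>0$. Then

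$$H(\varepsilon)\asymp\varepsilon^{-p}\ \ (\varepsilon\to0)\qquad\text{if and only if}\qquad R_n\asymp n^{-2/(2+p)}\ \ (n\to\infty).$$

In this case $R_n^K$, and the maximum risk of a suitable sieve estimator, are also of order $n^{-2/(2+p)}$.

Convexity cannot be omitted. For integers $y\ge3$, let $\alpha_y$ put mass $\eta_y=(\log y)^{-1/2}$ at $y$ and the remaining mass at $0$. This model has $H(\varepsilon)\asymp\varepsilon^{-4}$. Yet $R_n\le2/n$, because one nonzero observation identifies $y$. Also $R_n^K=\infty$: the estimate $\beta$ made from a sample of zeros has $\beta(y)\le1/y$ infinitely often, and then $K(\alpha_y,\beta)\ge\eta_y\log y-\log2$.

### C. Mixtures of Posterior Draws

Why should convexity control likelihood ratios? Draw $\alpha$ from a finitely supported prior on $F$, and then draw $x,x_1,x_2,\dots$ independently from $\alpha$. Let

$$m_i=E[\alpha\mid x_1,\dots,x_i],\qquad b_i=E\,K(\alpha,m_i).$$

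For $b_n$ to be much larger than $R_n$, the density $\alpha$ must put appreciable mass where it exceeds $m_n$ by a large factor, say of order $L$. Now average $L$ independent draws from the posterior. The average belongs to $F$, and the peaks of the draws are tall enough to survive division by $L$. A sample of size $nL$ from the average contains only about $n$ points from each draw, which is too few to locate the peaks. So their mass should be bounded by $R_{nL}$. The precise statement is:

**Lemma 1.** Let $F$ be a convex model, and let $i\ge0$ and $L,M\ge1$ be integers. Let $B$ be an independent binomial variable with parameters $M$ and $1/L$. Then

$$P\big\{\alpha(x)>12L\max\big(m_i(x),m_{i+B}(x)\big)\big\}\le16R_M.$$

Summing over $L=1,2,4,\dots$ leads to:

**Lemma 2.** For every finitely supported prior on a convex model, and every $n\ge1$,

$$b_{3n}\le C\sum_{j\ge0}R_{2^jn},\qquad b_0\le C\Big(R_0+\sum_{j\ge0}R_{2^j}\Big).$$

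The rest of the proof of Theorem 1 converts these Bayes bounds into a fixed finite set that works for every $\alpha_0$. (All proofs are in the Appendix.)

## III. Geometric Mixture Sieves

Two of the sieves in [9] consist of mixtures whose weights are fixed and equal, and whose components are chosen by likelihood. Let us keep the weights fixed, but make them $\frac12,\frac14,\frac18,\dots$. For any finite set $T$ of densities, define

$$S(T)=\Big\{\sum_{j=1}^\infty2^{-j}t_j:\ t_1,t_2,\ldots\in T\Big\}. \tag{III.1}$$

The likelihood attains its maximum on $S(T)$, since the space of sequences is compact.

This sieve is self-similar: if $\alpha\in S(T)$ and $t\in T$, then $(\alpha+t)/2\in S(T)$. A maximizer must therefore do as well as its midpoint with any $t$, and the resulting comparison can be made with bounded terms. Comparison with a midpoint is van de Geer's device for convex classes [18]; see also Baraud and Birgé [2] on the robustness of maximum likelihood over convex sets. Audibert's star algorithm [1] obtains a similar comparison from a set that depends on the data. The set (III.1) is fixed in advance, and it contains the needed midpoints while being far smaller than the convex hull of $T$.

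**Theorem 2.** Let $|T|\ge2$ and $n\ge2$. For every density $\alpha_0$,

$$E\sup_{\alpha\in A_n(S(T))}h^2(\alpha_0,\alpha)\le C\Big(\min_{t\in T}h^2(\alpha_0,t)+\frac{\log|T|\,\log n}{n}\Big).$$

The approximation error is measured by $h$ alone. The bound holds even when $K(\alpha_0,\alpha)=\infty$ throughout the sieve. Taking $T$ to be an $\varepsilon$-net of an arbitrary model gives (I.1), with an extra $\log n$ in the second term. I do not know whether this factor can be removed.

If $F$ is convex and $T\subseteq F$, then $S(T)\subseteq F$. This settles consistency when $R_n$ decreases too slowly for Theorem 1 to apply.

**Corollary 2.** If any estimator is uniformly consistent on a convex model, that is, if $R_n\to0$, then so is the maximum likelihood estimator for some sequence of sieves contained in the model.

## IV. Convex Sieves

For a convex model one would prefer a convex sieve, like the convolution sieve of [9], or at least a convex penalty. Both can fail completely.

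**Theorem 3.** For every sufficiently large $n$ there is a convex model $F$, on a finite sample space, with the following properties at sample size $n$.

(a) Maximum likelihood over some finite $S\subseteq F$ has maximum risk at most $C(\log n)/n$.

(b) Let $J:F\to[0,\infty]$ be convex and not identically infinite. Every estimator $\hat\alpha$ that maximizes $\sum_i\log\alpha(x_i)-J(\alpha)$ over $F$ satisfies $\sup_{\alpha_0\in F}E\,h^2(\alpha_0,\hat\alpha)\ge c$.

Taking $J$ with values in $\{0,\infty\}$ covers all convex sieves in $F$, including $F$ itself.

# Appendix

## II. Convex Models

Notation:

1. $D(a,b)=a\log(a/b)-a+b$, so that $K(\alpha,\beta)=\int D(\alpha,\beta)$.
2. $\log_+=\max(\log,0)$.
3. $F(\beta,\delta)=\{\alpha\in F:h(\alpha,\beta)\le\delta\}$ for $\beta\in F$. This is again a convex model, and its minimax risk with $m$ observations is at most $\min(\delta^2,R_m)$.
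4. $I_N$ is the mutual information between $\alpha$ and $(x_1,\dots,x_N)$. By the chain rule, $I_N=b_0+\dots+b_{N-1}$.

The sequences $R_i$, $\tau_i$ and $b_i$ are nonincreasing. We will use the elementary inequalities $(\sqrt a-\sqrt b)^2\le D(a,b)$ and

$$a\log_+\frac a{4b}\ \le\ D(a,b)\ \le\ C(\sqrt a-\sqrt b)^2+a\log_+\frac{a}{144b}. \tag{A.1}$$

The left inequality holds because $\log4>1$. For the right one, $D$ is comparable to $(\sqrt a-\sqrt b)^2$ when $a\le144b$. Otherwise $D\le a\log(a/b)$ and $a\le2(\sqrt a-\sqrt b)^2$.

We also need a fact about posterior means. Let $g$ be a random member of $F$ with finitely many values. Let the data $\mathcal D$ include $M$ observations that are i.i.d. from $g$ given $g$, and put $\bar g=E[g\mid\mathcal D]$. Then

$$E\,h^2(g,\bar g)\le2R_M. \tag{A.2}$$

Indeed, $v=E\int\operatorname{Var}(\sqrt g\mid\mathcal D)$ is a lower bound for the average risk of any estimator based on $\mathcal D$, so $v\le R_M$. Pointwise,

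$$\big(\sqrt{\bar g}-E[\sqrt g\mid\mathcal D]\big)^2\le\bar g-E[\sqrt g\mid\mathcal D]^2=\operatorname{Var}(\sqrt g\mid\mathcal D).$$

The decomposition into variance and squared bias now gives $E\,h^2(g,\bar g)\le2v$.

**Proof of Lemma 1.** Given $x_1,\dots,x_i$, draw $\alpha^1,\dots,\alpha^L$ independently from the posterior, and set $g=L^{-1}\sum_l\alpha^l\in F$. Generate $M$ further observations, each by choosing a uniform label $l$ and sampling from $\alpha^l$. Given $g$, these are i.i.d. from $g$. Let $\mathcal D$ consist of $x_1,\dots,x_i$, the new observations, and their labels.

The posterior given $\mathcal D$ is a product. Hence $\bar g=L^{-1}\sum_lm^l$, where $m^l$ is the posterior mean computed from $x_1,\dots,x_i$ and the observations labeled $l$. Note that $(\alpha^1,m_i,m^1)$ has the same distribution as $(\alpha,m_i,m_{i+B})$.

Where $g\ge4\bar g$ we have $g\le4(\sqrt g-\sqrt{\bar g})^2$. By (A.2) and the symmetry of the labels,

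$$8R_M\ \ge\ E\int g\,1\{g\ge4\bar g\}\ =\ E\int\alpha^1\,1\{g\ge4\bar g\}\ \ge\ E\int\alpha^1\,1\Big\{\alpha^1\ge4m^1+4\sum_{l\ge2}m^l\Big\}.$$

Condition on $x_1,\dots,x_i$, on all the labels, on $\alpha^1$, and on the observations labeled 1. Each $m^l$ with $l\ge2$ then has mean $m_i$. So at each point of the sample space, Markov's inequality gives $\sum_{l\ge2}m^l\le2Lm_i$ with conditional probability at least $1/2$. If this happens at a point where $\alpha^1>12L\max(m_i,m^1)$, the last indicator equals 1. Therefore

$$8R_M\ge\tfrac12E\int\alpha^1\,1\{\alpha^1>12L\max(m_i,m^1)\},$$

which is the lemma. □

**Proof of Lemma 2.** Fix $L\ge1$ and put $\lambda=12L$. Let $n\le i\le3n$. Given $x_1,\dots,x_{3n}$, the point $x$ has density $m_{3n}$. Convexity of $h^2$ and (A.2) give $E\,h^2(m_i,m_{3n})\le E\,h^2(m_i,\alpha)\le2R_n$. Hence

$$P\{m_i(x)>\lambda m_{3n}(x)\}=E\int m_{3n}1\{m_i>\lambda m_{3n}\}\le\frac{2R_n}{(\sqrt\lambda-1)^2}\le\frac{8R_n}\lambda. \tag{A.3}$$

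Apply Lemma 1 with initial sample size $n$ and $M=nL$. Since $EB=n$, we have $P(B\le2n)\ge1/2$. So for some $i\in[n,3n]$,

$$P\{\alpha(x)>\lambda\max(m_n(x),m_i(x))\}\le32R_{nL}.$$

If $\alpha(x)>\lambda^2m_{3n}(x)$, then either this event occurs or one of $m_n(x)$, $m_i(x)$ exceeds $\lambda m_{3n}(x)$. By (A.3),

$$P\{\alpha(x)>144L^2m_{3n}(x)\}\le32R_{nL}+2R_n/L.$$

Take $L=2^j$ and use (A.1) and (A.2):

$$b_{3n}\le CR_n+(\log4)\sum_{j\ge0}P\{\alpha(x)>144\cdot4^jm_{3n}(x)\}\le C\sum_{j\ge0}R_{2^jn}.$$

For $b_0$, apply Lemma 1 with $i=0$ and $L=2M$. Now $P(B=0)\ge1/2$, so

$$P\{\alpha(x)>24M\,m_0(x)\}\le32R_M. \tag{A.4}$$

Take $M=2^j$ and sum as before, using $E\,h^2(\alpha,m_0)\le2R_0$. □

**Proof of Theorem 1.** Fix $n$, and write $\tau=\tau_n$ and $k=n\tau\ge1$. We need three more lemmas. The first bounds the size of a ball in $F$.

**Lemma 3.** Let $N\ge n$ and $\beta\in F$.

(i) Every finitely supported prior on $F(\beta,\delta)$ has $I_N\le C(n\delta^2+N\tau)$.

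(ii) Let $\rho>0$ with $\rho\ge R_N$. If the points of $U\subseteq F(\beta,\delta)$ have pairwise $h^2>16\rho$, then $\log|U|\le C(n\delta^2+N\tau)$.

*Proof.* Apply Lemma 2 to the model $F(\beta,\delta)$. Bound its minimax risks by $\delta^2$ at sample sizes below $n$, and by those of $F$ at the other sample sizes. This gives

$$b_0\le C\{\delta^2(1+\log n)+\tau\},\qquad b_{3i}\le C\{\delta^2(1+\log(n/i))+\tau\}\quad(1\le i\le n),$$

and $b_i\le C\tau$ for $i\ge3n$. Since $\sum_{i\le n}\log(n/i)\le n$, summation proves (i).

For (ii) we may assume that $U$ is finite. Give it the uniform prior, and take an estimator with maximum risk at most $2\rho$. With probability at least $1/2$ it falls within $2\sqrt\rho$ of the true point, which is then the nearest point of $U$. Fano's inequality gives

$$\log|U|\le2I_N+2\log2, \tag{A.5}$$

and (i) applies. □

The next lemma transfers a bound in $K$ from one density to its Hellinger neighbors.

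**Lemma 4.** Let $\alpha,\alpha',s,\mu$ be densities, let $0<w\le1/2$ and $\Lambda\ge1$, and put $\beta=(1-w)s+w\mu$. Then

$$K(\alpha,\beta)\le C\Big\{K(\alpha',s)+w\,h^2(s,\mu)+h^2(\alpha,\alpha')\log\frac\Lambda w\Big\}+\int\alpha\log_+\frac{\alpha}{\Lambda\mu}.$$

*Proof.* By (A.1), $K(\alpha,\beta)\le Ch^2(\alpha,\beta)+\int\alpha\log_+(\alpha/(144\beta))$. The triangle inequality and convexity of $h^2$ give

$$h^2(\alpha,\beta)\le3\{h^2(\alpha,\alpha')+K(\alpha',s)+w\,h^2(s,\mu)\}.$$

Now consider the integral. Where $\alpha\le4\alpha'$, use $\beta\ge s/2$. The integrand is at most $4\alpha'\log_+(\alpha'/(4s))\le4D(\alpha',s)$. Where $\alpha>4\alpha'$, use $\beta\ge w\mu$ and $\alpha\le4(\sqrt\alpha-\sqrt{\alpha'})^2$. The integrand is at most

$$4(\sqrt\alpha-\sqrt{\alpha'})^2\log\frac\Lambda w+\alpha\log_+\frac\alpha{\Lambda\mu}.\qquad\square$$

The third lemma covers a small Hellinger ball in the sense of $K$.

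**Lemma 5.** Let $t\in F$ and $G=F(t,4\sqrt\tau)$. There is a set $S^t\subseteq G$ with $\log|S^t|\le Ck$ such that $\min_{\beta\in S^t}K(\alpha,\beta)\le C\tau$ for every $\alpha\in G$.

*Proof.* We use Kemperman's theorem [15]. Suppose that a family of probability measures has mutual information at most $I<\infty$ under every finitely supported prior. Then there is a probability measure $Q$, a limit in total variation of finite mixtures from the family, with $K(P,Q)\le I$ for every member $P$.

Apply this to the $n$-fold products of members of $G$. By Lemma 3(i), there is an absolute constant $C_1$ such that

$$K(\alpha^{\otimes n},Q)\le C_1k\qquad\text{for all }\alpha\in G.$$

For $0\le i<n$, let $q_i(\cdot\mid z_1,\dots,z_i)$ be the conditional density of coordinate $i+1$ under $Q$. We may take these densities in $G$. To see this, note that along a subsequence the $(i+1)$-dimensional marginals of the approximating mixtures converge in $L_1$ in their last variable, for almost every $(z_1,\dots,z_i)$. Each such section is a nonnegative multiple of a member of $G$, and $G$ is closed.

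Following Barron [3], form the average

$$s_z=\frac1n\sum_{i<n}q_i(\cdot\mid z_1,\dots,z_i)\in G.$$

If $z$ is a sample from $\alpha\in G$, convexity and the chain rule give $E\,K(\alpha,s_z)\le C_1\tau$. Thus the set $\Omega_\alpha=\{z:K(\alpha,s_z)\le2C_1\tau\}$ has probability at least $1/2$ under $\alpha^{\otimes n}$. The data processing inequality gives $C_1k\ge\frac12\log(1/Q(\Omega_\alpha))-\log2$. Hence

$$Q(\Omega_\alpha)\ge q\equiv\tfrac14e^{-2C_1k}\qquad\text{for all }\alpha\in G. \tag{A.6}$$

Put $\mu=\int s_z\,Q(dz)\in G$ and $\Lambda=4/q$. The $Q$-average $\bar s$ of $s_z$ over $\Omega_\alpha$ satisfies $K(\alpha,\bar s)\le2C_1\tau$ and $4\bar s\le\Lambda\mu$. By the left side of (A.1),

$$\int\alpha\log_+\frac\alpha{\Lambda\mu}\le2C_1\tau\qquad\text{for all }\alpha\in G. \tag{A.7}$$

Next let $N=2^{\lceil k\rceil}n$. The sum (II.A.1) has at least $k$ terms that are not smaller than $R_N$, so $R_N\le\tau/k=1/n$. By Lemma 3(ii), $G$ has a net $G_0\subseteq G$ of squared radius $16/n$ with $\log|G_0|\le Ck2^k$.

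Draw $\lceil q^{-1}(1+\log|G_0|)\rceil\le e^{Ck}$ independent points $z$ from $Q$. By (A.6), the probability that they miss $\Omega_{\alpha'}$ for some $\alpha'\in G_0$ is at most $e^{-1}$. Fix an outcome that misses none, and let $S^t$ consist of the corresponding densities $(s_z+\mu)/2$.

Given $\alpha\in G$, choose $\alpha'\in G_0$ with $h^2(\alpha,\alpha')\le16/n$, and a selected point $z\in\Omega_{\alpha'}$. Apply Lemma 4 with $s=s_z$ and $w=1/2$. We have

$$K(\alpha',s_z)\le2C_1\tau,\qquad h^2(s_z,\mu)\le64\tau,\qquad \frac{16}n\log(2\Lambda)\le\frac{Ck}n=C\tau.$$

Together with (A.7), these prove the lemma. □

*Part (a).* Let $T$ be a maximal subset of $F$ with pairwise $h^2>16\tau$. It is finite, by Lemma 3(ii) with $\delta^2=2$. Define

$$S_n=\bigcup_{t\in T}S^t.$$

The balls $F(t,4\sqrt\tau)$ cover $F$, so Lemma 5 gives the approximation bound. By Lemma 2, $I_n\le C(\tau_1+\dots+\tau_n)$ for every finitely supported prior on $F$. The argument for (A.5) bounds $\log|T|$ by a multiple of this sum. Since $k\le\tau_1+\dots+\tau_n$, the bound on $|S_n|$ follows.

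*Part (b).* This is a localized form of the argument of Barron and Cover [4]. Fix $\alpha_0\in F$ and $\delta^2\ge16\tau$. A member of $S_n$ within $\delta$ of $\alpha_0$ belongs to some $S^t$ with $h(t,\alpha_0)\le2\delta$. By Lemmas 3(ii) and 5, there are at most $\exp(C_2n\delta^2)$ such members, for an absolute constant $C_2\ge1$.

Let $N\ge8C_2n$. Grouping the sieve into the shells $16j\tau\le h^2<16(j+1)\tau$, we get

$$\sum_{\beta\in S_n}e^{-Nh^2(\alpha_0,\beta)/4}\le\sum_{j\ge0}e^{16C_2k(j+1)-32C_2kj}\le2e^{16C_2k}.$$

Since $\int\sqrt{\alpha_0\beta}\le e^{-h^2(\alpha_0,\beta)/2}$, this also bounds the expectation of

$$W=\sum_{\beta\in S_n}e^{Nh^2(\alpha_0,\beta)/4}\prod_{i=1}^N\sqrt{\frac{\beta(x_i)}{\alpha_0(x_i)}}.$$

Choose $\beta^*\in S_n$ with $K(\alpha_0,\beta^*)\le C\tau$. Almost surely $\beta^*$ is positive at every observation, so none is left out. Every $\alpha\in A_N(S_n)$ has likelihood at least that of $\beta^*$, and therefore

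$$\frac N4h^2(\alpha_0,\alpha)\le\log W+\frac12\sum_{i=1}^N\log\frac{\alpha_0(x_i)}{\beta^*(x_i)}.$$

Take the supremum over $\alpha$, then expectations, and use $E\log W\le\log EW\le Ck$.

*Part (c).* Let $\mu$ be the average of $S_n$, and put $\Lambda=4|S_n|$ and $w=1/(2n)$. By (a) and (A.1), every $\alpha\in F$ satisfies

$$\int\alpha\log_+\frac\alpha{\Lambda\mu}\le C\tau,\qquad K(\alpha,\mu)\le\log|S_n|+C\tau.$$

Since $R_N\to0$, Lemma 3(ii) shows that $F$ has a finite $\varepsilon$-net $F_0\subseteq F$ for every $\varepsilon>0$. The loss $K$ is convex in the estimate. So the minimax theorem for a finite parameter set, together with Lemma 2, provides an estimator $\hat s$ from $3n$ observations with $E_{\alpha'}K(\alpha',\hat s)\le C\tau$ for all $\alpha'\in F_0$.

Put $\hat\beta=(1-w)\hat s+w\mu$. For every $\alpha\in F$ and every sample,

$$K(\alpha,\hat\beta)\le\Gamma\equiv\log(2n|S_n|)+C\tau.$$

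Choose $\alpha'\in F_0$ within $\varepsilon$ of $\alpha$. The two distributions of the sample differ by at most $3n\varepsilon$ in total variation. By Lemma 4,

$$E_\alpha K(\alpha,\hat\beta)\le3n\varepsilon\Gamma+E_{\alpha'}K(\alpha,\hat\beta)\le3n\varepsilon\Gamma+C\{\tau+\varepsilon^2\log(2n\Lambda)\}.$$

Neither $\Gamma$ nor $\Lambda$ depends on $\varepsilon$, so a sufficiently small $\varepsilon$ completes the proof. □

**Proof of Corollary 1.** Put $a=2/(2+p)\in(0,1)$. Implied constants in this proof may depend on $F$. Since $h^2\le K$, Theorem 1(a) gives

$$H(\sqrt{C\tau_n})\le C(\tau_1+\dots+\tau_n). \tag{A.8}$$

Suppose $R_n\asymp n^{-a}$. Then $\tau_n\asymp n^{-a}$, and (A.8) gives $H(\varepsilon)\lesssim\varepsilon^{-p}$. For the reverse bound, apply (I.1) with $n$ chosen so that $\varepsilon^2$ is a small multiple of $n^{-a}$.

Conversely, suppose $H(\varepsilon)\asymp\varepsilon^{-p}$. By (I.1), $R_n\lesssim n^{-a}$, and hence $\tau_n\lesssim n^{-a}$. Now (A.8) gives $\tau_1+\dots+\tau_n\gtrsim n^{1-a}$. The terms with $i\le\eta n$ contribute $O(\eta^{1-a}n^{1-a})$. Fixing a small $\eta$ and using monotonicity, we conclude that $\tau_n\gtrsim n^{-a}$. Finally, for every integer $j\ge1$,

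$$\tau_n\le\frac1n+jR_n+O(2^{-aj}n^{-a}).$$

A large fixed $j$ gives $R_n\gtrsim n^{-a}$. The last assertion follows from Theorem 1(b) and (c). □

## III. Geometric Mixture Sieves

Notation:

1. $t$ is a point of $T$ nearest to $\alpha_0$, and $\varepsilon=h(\alpha_0,t)$.
2. For integrable $g\ge0$, $\varphi_g=(g-t)/(g+t)$, with $0/0=0$. It takes values in $[-1,1]$ and is nondecreasing in $g$.
3. $\Delta_g=\int(g-t)^2/(g+t)\ge h^2(g,t)$.
4. $\ell=\lceil4\log_2n\rceil$.

**Proof of Theorem 2.** We may assume $\log|T|\le n$, since otherwise the bound is trivial. Let $\alpha\in A_n(S(T))$. Some member of the sieve is positive at all retained observations, so $\alpha$ is too. Comparison with $(\alpha+t)/2\in S(T)$ gives $\prod_i(1+\varphi_\alpha(x_i))\ge1$, where the omitted observations have $\varphi_\alpha=0$. Hence

$$\sum_{i=1}^n\varphi_\alpha(x_i)\ge0. \tag{A.9}$$

We first show that the components after the $\ell$-th matter at only a few observations. For $j>\ell$ define

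$$Z_j=\max_{u\in T}\#\{i:u(x_i)>2^{j/2}\alpha_0(x_i)\},\qquad Z=\sum_{j>\ell}Z_j.$$

By Markov's inequality, each of the events counted has probability at most $2^{-j/2}$. So for integers $r\ge1$,

$$P(Z_j\ge r)\le|T|(n2^{-j/2})^r\le|T|\,2^{-jr/4}.$$

Put $\kappa=8\log_2|T|$. At most $\kappa(1+\log\kappa)$ pairs $(j,r)$ have $jr\le\kappa$. For all other pairs the last bound is at most $2^{-jr/8}$, which is summable. Thus

$$EZ\le C\log|T|\,\log n. \tag{A.10}$$

To $\alpha=\sum2^{-j}t_j$ associate

$$g=\sum_{j\le\ell}2^{-j}t_j+3n^{-2}\alpha_0.$$

These functions form a nonrandom set $\mathcal G$ of size at most $|T|^\ell$. They satisfy $\int g\le1+3n^{-2}$ and $h^2(\alpha,g)\le\int|\alpha-g|\le4n^{-2}$. Since $\sum_{j>\ell}2^{-j/2}\le3n^{-2}$, we have $\alpha(x_i)\le g(x_i)$ for all but at most $Z$ indices. So (A.9) implies

$$\sum_{i=1}^n\varphi_g(x_i)\ge-2Z. \tag{A.11}$$

Now fix $g\in\mathcal G$. Direct calculation gives $\int\varphi_gt=\frac12(\int g-1-\Delta_g)$ and $\int\varphi_g^2t\le\Delta_g$. Write $\alpha_0=(\sqrt t+e)^2$, where $\int e^2=\varepsilon^2$. By the Cauchy–Schwarz inequality,

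$$\int\varphi_g\alpha_0\le\int\varphi_gt+2\varepsilon\sqrt{\Delta_g}+\varepsilon^2\le-\frac{\Delta_g}4+5\varepsilon^2+\frac2{n^2},\qquad\int\varphi_g^2\alpha_0\le2\Delta_g+2\varepsilon^2.$$

Using $\exp(y)\le1+y+y^2$ for $|y|\le1$, we obtain

$$E\exp\{\varphi_g(x_1)/16\}\le\exp\{-\Delta_g/128+\varepsilon^2+n^{-2}\}.$$

Consequently

$$W=\sum_{g\in\mathcal G}\exp\Big\{\frac{n\Delta_g}{128}+\frac1{16}\sum_{i=1}^n\varphi_g(x_i)\Big\}$$

satisfies $E\log W\le\ell\log|T|+n\varepsilon^2+1$.

By (A.11), the function $g$ associated with any maximizer $\alpha$ has $n\Delta_g/128\le\log W+Z/8$. Also $h^2(\alpha_0,\alpha)\le3(\varepsilon^2+\Delta_g+4n^{-2})$. Take the supremum over maximizers, then expectations, and use (A.10). □

**Proof of Corollary 2.** It is enough to show that $F$ is totally bounded, since Theorem 2 can then be applied to slowly refined nets $T\subseteq F$.

Fix $\rho>0$. Choose $n$ with $R_n\le\rho$, and then $M$ with $32nR_M\le1/4$. Let $U\subseteq F$ be finite with pairwise $h^2>16\rho$, and give it the uniform prior. As in Lemma 3, there are disjoint sets $\Omega_\alpha$, $\alpha\in U$, with $\alpha^{\otimes n}(\Omega_\alpha)\ge1/2$. By (A.4), outside an event of probability at most $1/4$ we have $\alpha(x_i)\le24Mm_0(x_i)$ for all $i\le n$. Hence

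$$\frac12\le\frac14+\frac{(24M)^n}{|U|}\sum_{\alpha\in U}m_0^{\otimes n}(\Omega_\alpha)\le\frac14+\frac{(24M)^n}{|U|}.$$

So $|U|\le4(24M)^n$. □

## IV. Convex Sieves

Notation:

1. $d=\lceil8\log(16n^2)\rceil$.
2. $V\subseteq\{-1,1\}^d$ has $16n^2$ points, any two of which differ in at least $d/4$ coordinates. It exists by the Varshamov–Gilbert bound.
3. The sample space consists of the points $(j,\sigma,y)\in\{1,\dots,d\}\times\{-1,1\}\times V$, and carries the uniform probability measure.
4. For a probability vector $p$ on $V$, put $\bar p=\sum_vp_vv$ and

$$\alpha_p(j,\sigma,y)=\Big(1-\frac1n\Big)\Big(1+\frac{\sigma\bar p_j}2\Big)+16n\,p_y.$$

5. $F$ is the set of all $\alpha_p$, and $\alpha_v$ corresponds to the point mass at $v$.

**Proof of Theorem 3.** (a) The last term of $\alpha_p$ has mass $1/n$. So $\alpha_p$ is within $2/n$, in $L_1$, of the product of its $(j,\sigma)$-marginal with the uniform distribution on $V$. The empirical distribution of $m$ observations on $r$ points has risk at most $r/m$. Applying this to the marginal, and then to the whole sample space, gives

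$$R_m\le C\min\Big(\frac dm+\frac1n,\ \frac{dn^2}m\Big).$$

When $m$ is a fixed fraction of $n$, it follows that $\tau_m\le C(\log n)/n$. Now apply Theorem 1(b).

(b) Let $U_v=\{\alpha_p:p_v\ge3/4\}$. If $p_v<3/4$, then $\langle v,v-\bar p\rangle\ge d/8$. The means of $\sigma v_j$ under $\alpha_p$ and $\alpha_v$ then differ by at least $1/32$, and so $h(\alpha_p,\alpha_v)\ge1/64$. It therefore suffices to find $v$ for which $\hat\alpha\notin U_v$ with probability at least $1/5$ under $\alpha_v$.

Choose $v$ to maximize $J_v=\inf_{U_v}J$. If $J_v=\infty$ we are done, since all likelihoods are positive. Otherwise, for each $u\in V$ choose $\beta_u\in U_u$ with $J(\beta_u)\le J_v+1$.

Under $\alpha_v$, the observed coordinates $y_1,\dots,y_n$ are distinct and different from $v$ with probability at least $(1-1/n)^n\cdot\frac{15}{16}\ge\frac15$. On this event every $\alpha_p\in U_v$ has $\sum_ip_{y_i}\le1/4$. By the inequality of arithmetic and geometric means, its likelihood is at most

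$$\prod_{i=1}^n(2+16np_{y_i})\le6^n,$$

and its penalty is at least $J_v$. The density $n^{-1}\sum_i\beta_{y_i}$ has likelihood at least $12^n$ and, by convexity, penalty at most $J_v+1$. Since $n\log2>1$, no maximizer lies in $U_v$. □
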